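\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\title{A phase transition caused by teleworking in the Fujita--Ogawa city}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a Fujita--Ogawa city in which firms and workers with fixed lot sizes compete for land, spillovers are given by the Green function of $1-\Delta$, and each worker either commutes at a linear cost or teleworks at a fixed cost. We describe the equilibria that minimize the potential of the model when the city is large. In any dimension there is a critical teleworking cost, independent of the shape of the city. Below it, almost everybody teleworks and firms gather in a region of least perimeter, which is a single round district if there is room for one. Above it, no macroscopic separation occurs. On the line, and in every dimension when firms occupy half of the land, we solve the problem exactly. The critical cost is then explicit and the share of teleworkers jumps there from zero to one. Above it, the city is either mixed or locally made of parallel bands of explicit widths, according to whether the commuting cost is above or below a second threshold.
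\end{abstract}

\textbf{Keywords:} spatial equilibria, teleworking, optimal transport, pattern formation.

\smallskip

\textbf{MS Classification: 91B72, 49Q22, 49J45.}

\section{Introduction}\label{sec-intro}

How many business districts does a city have, how large are they and where do they lie? Fujita and Ogawa \cite{FO} proposed to answer this from two forces: firms gain from being close to each other, and workers pay to reach them. They found mixed, monocentric and polycentric equilibria on the line, often for the same parameters. Related models were studied by Lucas and Rossi-Hansberg \cite{LRH} under radial symmetry, and by Carlier and Ekeland \cite{CE}, who proved existence for general shapes. Predictions are hard to extract from such models, and for this reason Achdou, Carlier, Petit and Tonon \cite{ACPT} fix the workplaces and let only the workers use land. Osawa and Akamatsu \cite{OA} deal with multiplicity in another way: they show that the Fujita--Ogawa model is a potential game and refine its equilibria by optimizing the potential. As far as we know, the global optimum over all land uses had not been rigorously identified, even on the line.

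\smallskip

Teleworking weakens the second force, so it should move the workplaces themselves. In the simulations of Delventhal, Kwon and Parkhomenko \cite{DKP}, jobs move to the core of the city and residents to its periphery. The model of \cite{ACPT} treats teleworking in cities of any shape, but there the workplaces cannot move. Kyriakopoulou and Picard \cite{KP} and Tsuboi \cite{Tsuboi} let firms compete for land and analyze particular symmetric configurations of a linear city. Monte, Porcher and Rossi-Hansberg \cite{MPR} obtain abrupt changes in remote work from a coordination problem, with a given business district.

\smallskip

We return to the question raised in \cite{ACPT} with mobile firms, and we assume no symmetry and no pattern in advance. The boundary of the city and the lot sizes are fixed, as is the share $p$ of land used by firms. Spillovers are given by the Green function of $1-\Delta$, which on the line is the exponential kernel of \cite{FO}. Commuting costs $t$ per unit of distance and teleworking costs $\tau$. Our results concern the global minimizers of the potential, which are equilibria, as the size of the city tends to infinity. For every dimension $d$, every $p$ and every Lipschitz shape, there is a threshold $\tau_c$ below which almost all workers telework and the business area solves an isoperimetric problem. Above $\tau_c$, firms and homes do not separate at the scale of the city (Theorem \ref{th-centre}). If $d=1$ or $p=1/2$, we obtain the whole phase diagram, boundaries between phases excepted (Theorems \ref{th-torus} and \ref{th-phase}). The threshold is then explicit, and above it almost nobody teleworks. For $\tau>\tau_c$ the city is mixed when $t$ exceeds an explicit value $t_c$, and it is locally a periodic array of parallel bands when $t<t_c$. In the latter case, an arbitrarily small fall of $\tau$ across $\tau_c$ turns a large polycentric city of commuters into a city of teleworkers with a macroscopic business area. When $d\ge2$, some restriction on $p$ is needed for bands to be optimal (section \ref{sec-cs}).

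\smallskip

The exact solution comes from cutting the city along commuting rays. This idea is due to Peletier and R\"oger \cite{PR}, who used it, together with mass coordinates, for the sum of a perimeter and a Monge--Kantorovich distance; see \cite{PV} for an application to stripes in a singular limit. We use the version of the decomposition proved by Klartag \cite{Klartag}. What is new is the exact solution of the problem on a ray, where the interaction is nonlocal and the weight is any log-concave function. It rests on a second variation argument in the spirit of \cite{SZ} and on a sharp inequality for concave functions. For other rigorous results on stripes, with repulsive kernels in place of a transport cost, see \cite{GS,DR,Reggiani}. The isoperimetric limit follows the approach of \cite{Modica,AB} and the blow-up method of \cite{FM}.

\smallskip

Section \ref{sec-model} describes the model. The exactly solvable cases are treated in section \ref{sec-exact} and the general case in section \ref{sec-centre}. Section \ref{sec-cs} draws some economic consequences. Two technical arguments are deferred to the appendix.

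\section{The model}\label{sec-model}

\subsection{Setting and assumptions}

The city is $X_L:=LX$, where $X\subset\R^d$ is a bounded Lipschitz domain and $L\ge1$. We fix $p\in(0,1)$ and set $q:=1-p$. The letters $C$ and $c_0$ denote positive constants that do not depend on $L$.

\smallskip

\textbf{Land use.} A land use is a measurable function $m:X_L\to[0,1]$ with $\int m=p|X_L|$, extended by $0$ outside $X_L$. It gives the local fraction of land occupied by firms, the rest being residential. A unit of business land offers $q$ jobs and a unit of residential land houses $p$ workers. Given $p$, this only fixes the unit of population. Jobs and workers both have total mass
\[N:=pq|X_L|.\]

\textbf{Firms and spillovers.} A unit of business land at $y$ produces $F_m(y)$, where
\[F_m:=G*m,\qquad G-\Delta G=\delta_0 .\]
The kernel $G$ is positive, radially decreasing, exponentially decaying and has integral $1$. For $d=1$ it is $\frac12e^{-|x|}$. The range and strength of spillovers have been normalized by the choice of the units of length and money. We have $0\le F_m\le1$, and $F_m$ is bounded in $C^{1,1/2}(\R^d)$ uniformly in $m$ and $L$.

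\smallskip

\textbf{Commuting and teleworking.} A worker who lives at $x$ and is employed at $y$ can commute at cost $t|x-y|$ or telework at cost $\tau$, where $t,\tau>0$. The two kinds of labour are otherwise perfect substitutes. The cost of the match is therefore
\[c(x,y):=\min(t|x-y|,\tau),\]
and we call the worker a teleworker if $t|x-y|>\tau$. An assignment is a measure $\gamma$ on $X_L\times X_L$ with marginals $p(1-m)$ and $qm$. Since $c$ is a metric and $qm-p(1-m)=m-p$, the least total cost is
\begin{equation}\label{dual}
\cT(m):=\min_\gamma\int c\dd\gamma=\max_w\int_{X_L}w\,(m-p),
\end{equation}
where $w$ runs over the $t$-Lipschitz functions with values in $[0,\tau]$.

\subsection{Equilibria}

Let $w$ be the wage. If $w(y)-w(x)\le c(x,y)$ for all $x,y$, the best net revenue available to a worker living at $x$ is $w(x)$. For a profit level $\pi$ and a consumption level $u$, firms bid $F_m-qw-\pi$ for a unit of land and workers bid $p(w-u)$. Firms win where $F_m-w>\pi-pu$.

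\begin{defi}
An equilibrium consists of a land use $m$, an assignment $\gamma$, a function $w$ and a constant $\lambda$ such that $w(y)-w(x)\le c(x,y)$, with equality $\gamma$-a.e., $m=1$ a.e.\ on $\{F_m-w>\lambda\}$ and $m=0$ a.e.\ on $\{F_m-w<\lambda\}$.
\end{defi}

Up to its sign and a constant, the potential of \cite{OA}, with teleworking added, is
\[E(m):=I(m)+\cT(m),\qquad I(m):=\frac12\int m(1-F_m).\]
We shall use two other expressions of $I$:
\begin{equation}\label{Ilocal}
I(m)=\frac12\iint G(x-y)\,m(x)(1-m(y))\dd x\dd y=\min_{F\in H^1(\R^d)}\int_{\R^d}e(m,F),
\end{equation}
where the minimum is attained at $F_m$ and
\[e(m,F):=\tfrac12|\nabla F|^2+\tfrac12(F-m)^2+\tfrac12m(1-m)=\tfrac12|\nabla F|^2+\tfrac12F^2-mF+\tfrac12m .\]

\begin{prop}
The potential $E$ has minimizers among land uses, and each of them is the land use of an equilibrium.
\end{prop}

\begin{proof}
Land uses form a weakly $*$ compact convex set, on which $I$ is continuous and $\cT$ is lower semicontinuous. Let $m$ be a minimizer. Since $G$ is positive definite, $I(m')\le I(m)-\int F_m(m'-m)$ for every land use $m'$. Hence $m$ also minimizes $m'\mapsto\cT(m')-\int F_mm'$. By \eqref{dual} and the minimax theorem, some $w$ is optimal in \eqref{dual} for $m$ and is such that $m$ maximizes $m'\mapsto\int(F_m-w)m'$. With any optimal $\gamma$, these are the equilibrium conditions.
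\end{proof}

From now on, $m_L$ is a minimizer of $E$ and $\gamma_L$ is an optimal assignment for it. We write $\beta_L$ for the share of teleworkers, and $N\ell_L$ for the total distance from home to work of the other workers.

\section{The exactly solvable cases}\label{sec-exact}

The main results of this section assume that
\begin{equation}\label{H}
d=1\quad\text{or}\quad p=\tfrac12 .
\end{equation}

\subsection{Striped cities}

Consider the interval $(0,h)$ with $m=\one_{(0,ph)}$. The solution of $F-F''=m$ with Neumann conditions is
\[F^h(s)=1-\frac{\sinh qh}{\sinh h}\cosh s\ \ (s\le ph),\qquad F^h(s)=\frac{\sinh ph}{\sinh h}\cosh(h-s)\ \ (s\ge ph).\]
It is strictly decreasing, with values in $(0,1)$. The $pqh$ workers travel $h/2$ on average. The sum of $\int e(m,F^h)$ and of their commuting cost, divided by their number, is
\begin{equation}\label{phi}
\phi(h):=\frac1{2\Lambda(h)}+\frac{th}2,\qquad\Lambda(h):=pqh\,(\coth ph+\coth qh).
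\end{equation}
The value $\phi(0)=1/2$ is the cost per worker of the mixed land use $m\equiv p$. We set
\[\phi_*:=\min_{h\ge0}\phi(h),\qquad t_c:=\max_{h>0}\frac{1-1/\Lambda(h)}h ,\]
so that $\phi_*<1/2$ if and only if $t<t_c$.

\begin{lem}\label{lem-upper}
If $t<t_c$, then $\phi$ has a unique minimizer $h_*>0$. For all $d$, $p$, $t$ and $\tau$,
\begin{equation}\label{upper}
\min E\le N\min(\tau,\phi_*)+CL^{d-1}.
\end{equation}
\end{lem}

\begin{proof}
We have $\Lambda(h)=q\,\xi(ph)+p\,\xi(qh)$ with $\xi(x)=x\coth x$. The function $\xi$ is increasing and strictly convex on $\R_+$, and
\[\xi'''(x)\sinh^4x=3\sinh2x-2x(\cosh2x+2)\le0,\]
as the Taylor series shows. So $2\Lambda^2\phi'=t\Lambda^2-\Lambda'$ is strictly convex. It is positive at $0$ and at infinity, hence $\phi$ has at most one local minimum in $(0,+\infty)$.

For $t<t_c$, extend $\one_{(0,ph_*)}$ and $F^{h_*}$ to even $2h_*$-periodic functions $m_*$ and $F_*$. Take $m=m_*(x_1)$ in those cubes of the grid $h_*\mathbb Z^d$ that lie in $X_L$, and $m=p$ in the rest of $X_L$. Testing \eqref{Ilocal} with $F_*(x_1)$, cut off near $\partial X_L$, gives $E\le N\phi_*+CL^{d-1}$. For $t\ge t_c$ take $m\equiv p$. Finally, if $U$ is the intersection of $X$ with a half-space and $|U|=p|X|$, then $I(\one_{LU})\le C\Per(LU)$ and $\cT(\one_{LU})\le\tau N$.
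\end{proof}

For $t<t_c$, a \emph{stripe pattern} is a function $x\mapsto m_*(x\cdot\omega+a)$ with $|\omega|=1$ and $a\in\R$. Its business bands have width $2ph_*$ and its residential bands have width $2qh_*$.

\subsection{The cost of a commuting ray}

A \emph{ray configuration} consists of a bounded interval $J=(a,b)$, a positive weight $\rho=e^{-V}$ on $J$ with $V$ convex, a function $m:J\to[0,1]$ and a function $F\in H^1(J,\rho\dd s)$, such that the flow of commuters
\[H(s):=\int_a^s(m-p)\rho\]
is nonnegative and $H(b)=0$. Its energy and its cost per worker are
\[\cE:=\int_J\big(e(m,F)\rho+tH\big)\dd s,\qquad\cR:=\frac{\cE}{pq\int_J\rho}.\]
For given $m$, the unique optimal $F$ has values in $[0,1]$ and satisfies
\begin{equation}\label{ode}
(\rho F')'=(F-m)\rho,\qquad\text{that is,}\quad F''=F-m+V'F',
\end{equation}
with $\rho F'=0$ at both ends. So $|F'|$ and $H/\rho$ are bounded by $\min(\int_a^s\rho,\int_s^b\rho)/\rho(s)$. As $\rho$ is log-concave, this quantity is at most $b-a$ and tends to $0$ at both ends of $J$. For this $F$, an integration by parts gives
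\[\cE-\frac{pq}2\int_J\rho=\int_J\Big(\tfrac12(F-p)^2\rho+\tfrac12F'^2\rho+HF'+tH\Big)\ge\int_JH\Big(t-\frac H{2\rho}\Big).\]
Consequently
\begin{equation}\label{short}
b-a\le2t\ \Longrightarrow\ \cR\ge\tfrac12 .
\end{equation}

We first show that on an optimal ray no flow of commuters passes through a business block to reach another one.

\begin{lem}\label{lem-block}
Fix $J$ and $\rho$. If $(m,F)$ minimizes $\cE$ and $H>0$ on $J$, then $m=\one_{(a,s_0)}$ a.e.\ for some $s_0\in J$.
\end{lem}

\begin{proof}
\textbf{Step 1: first-order conditions.} Since $H>0$, all small perturbations of $m$ with compact support in $J$ that preserve $\int m\rho$ and the bounds $0\le m\le1$ are admissible. The function $m\mapsto\min_F\cE$ is strictly concave, so $m\in\{0,1\}$ a.e. Since $\int H=-\int s(m-p)\rho$, for fixed $F$ and fixed $\int m\rho$ the energy equals $-\int m(F+ts)\rho$ plus a constant. Hence there is $\lambda\in\R$ such that, with
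\[D:=F+ts-\lambda,\]
we have $m=1$ a.e.\ on $\{D>0\}$ and $m=0$ a.e.\ on $\{D<0\}$. Almost everywhere on $\{D=0\}$ we have $F'=-t$ and $F''=0$, so $m=\lambda-ts-tV'(s)$ by \eqref{ode}. This function is strictly decreasing and $m\in\{0,1\}$, so $\{D=0\}$ is negligible.

\smallskip

\textbf{Step 2: a test function.} Put $\psi:=D'=F'+t$ and $\|v\|^2:=\int(v'^2+v^2)\rho$. Let $x$ be a zero of $D$ with $\psi(x)<0$, and let $\Omega$ be the component of $\{\psi<0\}$ that contains $x$. As $\psi\to t$ at both ends of $J$, the closure of $\Omega$ lies in $J$ and $\psi=0$ on $\partial\Omega$. On $\Omega$ the function $D$ is strictly decreasing, so $\mathrm dm=-\delta_x$ there. Differentiating \eqref{ode} gives, as measures on $\Omega$,
\[\mathrm d(\rho\psi')=\rho F'\,(\mathrm ds+\mathrm dV')+\rho(x)\delta_x .\]
Multiply by $\psi$ and integrate by parts:
\begin{equation}\label{test}
\|\psi\one_\Omega\|^2=\rho(x)|\psi(x)|+t\int_\Omega\psi\rho\dd s-\int_\Omega\psi F'\rho\dd V'<\rho(x)|\psi(x)|.
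\end{equation}
The inequality holds because $\psi<0$ and $F'<0$ on $\Omega$, while $\mathrm dV'\ge0$.

\smallskip

\textbf{Step 3: second variation.} Suppose that $m$ does not have the stated form. Then $D(s_1)<0<D(s_2)$ for some $s_1<s_2$. Since $H$ is positive in $J$ and vanishes at its ends, $D$ takes a positive value to the left of $s_1$ and a negative value to the right of $s_2$. So $D$ has zeros $x_1<s_1$ and $x_2>s_2$ such that $D>0$ just to the left of $x_1$ and $D<0$ just to the right of $x_2$. Set $k_j:=-\psi(x_j)/\rho(x_j)\ge0$.

Change $m$ to $0$ on an interval of $\rho$-mass $\eps$ ending at $x_1$, and to $1$ on an interval of $\rho$-mass $\eps$ starting at $x_2$. Replace $F$ by $F+\eps v$ with $v$ Lipschitz. For small $\eps$ this is admissible, and $\cE$ changes by
\[\eps^2\Big(\frac{k_1+k_2}2+v(x_1)-v(x_2)+\frac12\|v\|^2\Big)+o(\eps^2).\]
If $k_1=k_2=0$, the bracket is negative for $v(s)=\eta s$ with $\eta>0$ small. Otherwise, let $v_j:=-\psi\one_{\Omega_j}/\rho(x_j)$ if $k_j>0$, where $\Omega_j$ is the component of Step 2, and let $v_j:=0$ if $k_j=0$. Each $\Omega_j$ contains only one zero of $D$, so $v_1v_2=0$. For $v=v_2-v_1$ we get $v(x_1)-v(x_2)=-k_1-k_2$, and \eqref{test} gives $\|v\|^2<k_1+k_2$. The bracket is again negative, which contradicts minimality.
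\end{proof}

Next we show that, when $p=1/2$, nothing is gained by letting the rays converge or diverge.

\begin{lem}\label{lem-flat}
If $p=1/2$ and $m=\one_{(a,s_0)}$, then $\cR\ge\phi_*$, and the inequality is strict unless $\rho$ is constant.
\end{lem}

\begin{proof}
We may assume that $F$ is optimal and $\int_J\rho=2$, so that $\cR=2\cE$. Use the mass coordinate $u=\int_{s_0}^s\rho\in(-1,1)$. Since $\mathrm d\rho/\mathrm du=-V'$, the weight $\rho$ is a concave function of $u$, and $g:=1/\rho$ is convex. We have $m=\one_{\{u<0\}}$ and $H=(1-|u|)/2$, hence
\[\cE=\frac12\int_{-1}^1\big(\rho^2F_u^2+(F-m)^2\big)\dd u+\frac{t\bar g}2,\qquad\bar g:=\int_{-1}^1(1-|u|)\,g\dd u .\]
Let $Z(u):=\sinh(\bar g(1-|u|))/(2\bar g\cosh\bar g)$. We use the inequalities
\[\tfrac12\rho^2F_u^2\ge-ZF_u-\tfrac12g^2Z^2,\qquad Z_uF+\tfrac12(F-m)^2\ge Z_um-\tfrac12Z_u^2 .\]
After an integration by parts they give
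\begin{equation}\label{dualray}
\cE\ge Z(0)-\frac12\int_{-1}^1(Z_u^2+g^2Z^2)\dd u+\frac{t\bar g}2 .
\end{equation}
As functions of $|u|$, the quotient $Z^2/(1-|u|)^2$ decreases, while $g(u)^2+g(-u)^2$ is nondecreasing by convexity. Chebyshev's integral inequality with the weight $(1-|u|)^2$, followed by the inequality of Appendix A, yields
\[\frac{\int g^2Z^2}{\int Z^2}\le\frac32\int_{-1}^1(1-|u|)^2g^2\dd u\le\bar g^2 .\]
The last inequality is strict unless $\rho$ is constant. Since $\int(Z_u^2+\bar g^2Z^2)=Z(0)$, \eqref{dualray} gives
\[\cR\ge Z(0)+t\bar g=\frac{\tanh\bar g}{2\bar g}+t\bar g=\phi(2\bar g)\ge\phi_* .\qedhere\]
\end{proof}

\begin{prop}\label{prop-ray}
If $\rho$ is constant or $p=1/2$, every ray configuration satisfies $\cR\ge\phi_*$. If moreover $t<t_c$, equality forces $\rho$ to be constant and, after a translation, $J=(0,h_*)$, $m=m_*$ and $F=F_*$.
\end{prop}

\begin{proof}
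Let $r$ be the infimum of $\cR$ over all ray configurations on subintervals of $J$, with the weight $\rho$. There is nothing to prove unless $r<1/2$. In that case, by \eqref{short}, the intervals of a minimizing sequence do not shrink to a point. The optimal functions $F$ are uniformly bounded and Lipschitz, and $\cE$ is affine in $m$. So the infimum is attained.

Take any minimizer. Almost everywhere on $\{H=0\}$ we have $m=p$, hence $e\ge pq/2>pq\,r$. Each component of $\{H>0\}$ carries a ray configuration, whose cost per worker is at least $r$. It follows that $\{H=0\}$ is negligible and that each component has cost exactly $r$. Lemma \ref{lem-block} applies on each component. Lemma \ref{lem-flat}, or \eqref{phi} if $\rho$ is constant, then gives $r\ge\phi_*$.

If $t<t_c$ and $\cR=\phi_*$, the given configuration is such a minimizer. On each component $\rho$ is constant, the length is $h_*$, and $(m,F)$ is a translate of the restriction of $(m_*,F_*)$ to $(0,h_*)$. If there were several components, two of them would be adjacent. This is impossible, since $F$ is continuous and $F_*(h_*)<F_*(0)$.
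\end{proof}

\subsection{The phase diagram}

Let $M$ be $\R^d$ or a flat torus. The rays of a $1$-Lipschitz function $u$ on $M$ are the maximal open segments along which $u$ increases at unit speed. We use the following facts, proved for $d\ge2$ in \cite[Theorems 1.4 and 1.5]{Klartag}.

\begin{itemize}
\item The rays are disjoint, and two points $x,y$ of their union lie on the same ray if and only if $|u(x)-u(y)|=|x-y|$.
\item Lebesgue measure on this union disintegrates as $\int\rho_J\dd s\dd\nu(J)$, where $\rho_J>0$ on the ray $J$ and $\rho_J^{1/(d-1)}$ is concave.
\item Let $f$ be bounded, with compact support and zero integral. If $u$ maximizes $\int uf$ among $1$-Lipschitz functions, then $f=0$ a.e.\ outside the rays and $\int_Jf\rho_J=0$ for $\nu$-a.e.\ $J$.
\end{itemize}

For $d=1$ there are countably many rays, and the same facts are elementary, with $\rho_J=1$.

\begin{lem}\label{lem-dec}
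Let $m:M\to[0,1]$ be such that $n:=m-p$ has compact support and zero integral, and let $\cT$ be the cost of transporting $n^-$ onto $n^+$ for $c$. Let $A$ be a compact set containing the $\tau/t$-neighbourhood of the support of $n$, and let $F\in C^1(M)$. There is a set $\Sigma\subset A$, made of rays as above of length at most $\tau/t$, such that almost every $(J,\rho_J,m,F)$ is a ray configuration and
\begin{equation}\label{key}
\int_Ae(m,F)+\cT\ge pq\min(\tau,\tfrac12)\,|A\setminus\Sigma|+\int\cE_J\dd\nu(J)+\frac12\int_\Sigma\big(|\nabla F|^2-F'^2\big).
\end{equation}
Here $\cE_J$ is the energy of the configuration on $J$, and $F'$ is the derivative along the ray.
\end{lem}

\begin{proof}
Let $\gamma$ be an optimal plan from $n^-$ to $n^+$, and let $w:M\to[0,\tau]$ be an optimal $t$-Lipschitz dual function. For $\gamma$-a.e.\ $(x,y)$ we have $x\ne y$ and $w(y)-w(x)=c(x,y)$. Put $T:=\{w=0\}\cup\{w=\tau\}$.

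If $c(x,y)=\tau$, both points are in $T$. If $c(x,y)<\tau$, then $w$ has slope $t$ along the segment from $x$ to $y$. Now $w$ is differentiable with zero gradient at almost every point of $T$, and the marginals of $\gamma$ are absolutely continuous. So almost every pair of the second kind has both points outside $T$. Therefore $f:=n\one_{M\setminus T}$ has zero integral, $w/t$ is a maximizer for $f$, and
\[\cT=\int wf+\tau\int_T(pn^++qn^-).\]
In the last term we used $\int_Tn^+=\int_Tn^-$.

Consider the rays of $u=-w/t$, which is a maximizer for $-f$. They avoid $T$ and have length at most $\tau/t$. Let $\Sigma$ be the union of those with $\int_J|n|\rho_J>0$. Then $\Sigma\subset A$ and $f=0$ a.e.\ outside $\Sigma$. Almost every pair of the second kind lies on a single ray, with $w(y)>w(x)$. Hence $\int_{B\cap\{w>r\}}n\ge0$ for every measurable union $B$ of rays and every rational $r$. This shows that $H\ge0$ on almost every ray. Moreover $\int_Jwn\rho_J=t\int_JH$.

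It remains to bound the contribution of $A\setminus\Sigma$, where the integrand is at least $\frac12m(1-m)+\tau(pn^++qn^-)$. This function of $m$ is concave on $[0,p]$ and on $[p,1]$. It equals $\tau pq$ at $0$ and at $1$, and $pq/2$ at $p$. This proves \eqref{key}.
\end{proof}

Under \eqref{H}, Proposition \ref{prop-ray} shows that the right-hand side of \eqref{key} is at least $pq\min(\tau,\phi_*)|A|$. We first apply this to a periodic city, where there is no boundary effect. There $X_L$ is replaced by the torus $\R^d/L\mathbb Z^d$, and $|x-y|$ by the distance on the torus.

\begin{thm}\label{th-torus}
Assume \eqref{H}. On the torus, $E(m)\ge N\min(\tau,\phi_*)$ for every $L$ and every land use $m$. If $t<t_c$ and $\tau>\phi_*$, equality holds if and only if $m$ is a stripe pattern. If moreover $L$ is a multiple of $2h_*$, the minimizers of $E$ are exactly the $L\mathbb Z^d$-periodic stripe patterns.
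\end{thm}

\begin{proof}
Apply \eqref{key} with $A=M$ and $F=F_m$ to get the inequality. By \eqref{phi}, periodic stripe patterns satisfy $E\le N\phi_*$, and they exist when $L$ is a multiple of $2h_*$. Conversely, suppose that $t<t_c$, $\tau>\phi_*$ and $E(m)=N\phi_*$. Then $\Sigma$ has full measure, $|\nabla F|=|F'|$ a.e., and almost every ray is the one described in Proposition \ref{prop-ray}. Hence $(m,F,|\nabla F|)$ belongs a.e.\ to the compact set
\[\cC:=\text{closure of }\{(m_*(s),F_*(s),|F_*'(s)|):0<s<h_*\}.\]
By the rigidity statement of Appendix B, $m$ is a stripe pattern.
\end{proof}

\begin{thm}\label{th-phase}
Assume \eqref{H} and let $X$ be any bounded Lipschitz domain. Then
\begin{equation}\label{value}
\big|\min E-N\min(\tau,\phi_*)\big|\le CL^{d-1},
\end{equation}
and the minimizers behave as follows.
\begin{enumerate}
\item \emph{Teleworking city.} If $\tau<\phi_*$, then $\beta_L\ge1-C/L$.
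\item \emph{Mixed city.} If $\tau>\phi_*$ and $t>t_c$, then $\beta_L\le C/L$ and $\ell_L\le C/L$.
\item \emph{Striped city.} If $\tau>\phi_*$ and $t<t_c$, then $\beta_L\le C/L$ and, for every $r>0$,
\begin{equation}\label{localstripes}
\lim_{L\to\infty}\frac1{|X_L|}\int_{X_L}\ \inf_{\bar m}\|m_L-\bar m\|_{L^1(B(x,r))}\dd x=0,
\end{equation}
where the infimum is over stripe patterns.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound in \eqref{value} is \eqref{upper}. For the lower bound, let $\tilde m$ equal $m_L$ in $X_L$ and $p$ outside. Apply \eqref{key} to $\tilde m$, with $F=F_{m_L}$ and with $A$ the closed $\tau/t$-neighbourhood of $X_L$. Since $|A\setminus X_L|\le CL^{d-1}$, the left-hand side is at most $E(m_L)+CL^{d-1}$. This gives \eqref{value}.

Now use $m_L$ and $\gamma_L$ as competitors for other costs $(t',\tau')$, each worker keeping the same mode of work:
\begin{equation}\label{compare}
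\min E_{t',\tau'}\le\min E_{t,\tau}+N\big((\tau'-\tau)\beta_L+(t'-t)\ell_L\big).
\end{equation}
Take $t'=t$ and $\tau'=\phi_*$, and use \eqref{value} on both sides. If $\tau<\phi_*$ we get $(\phi_*-\tau)(1-\beta_L)\le C/L$, and if $\tau>\phi_*$ we get $(\tau-\phi_*)\beta_L\le C/L$. In case 2, the choice $(t',\tau')=(t_c,\tau)$ gives $(t-t_c)\ell_L\le C/L$. Finally, \eqref{localstripes} follows from the near equality in \eqref{key} by a compactness argument, given in Appendix B.
\end{proof}

The proof of \eqref{localstripes} uses only the bound $E(m_L)\le N\phi_*+CL^{d-1}$. Minimizers of the model without teleworking ($\tau=+\infty$) satisfy this bound for $\tau=1$. So, under \eqref{H} and for $t<t_c$, they are locally striped too.

\section{Teleworking and the emergence of a centre}\label{sec-centre}

In this section $d$, $p$ and $t$ are arbitrary.

\subsection{The critical cost}

For $A\subset\R^d$ and $m:A\to[0,1]$, the largest saving that commuting within $A$ can achieve over teleworking is
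\[S_A(m):=\sup_\gamma\int(\tau-t|x-y|)_+\dd\gamma .\]
The supremum is over the measures on $A\times A$ whose marginals are at most $p(1-m)$ and $qm$. We write $S:=S_{\R^d}$. A partial assignment can always be completed, so
\begin{equation}\label{excess}
E(m)=\tau N+I(m)-S_{X_L}(m).
\end{equation}
Define
\[\tau_c:=\sup\{\tau>0:\ S(m)\le I(m)\text{ for all }m:\R^d\to[0,1]\text{ with compact support}\}.\]
This number depends only on $d$, $p$ and $t$.

\begin{lem}\label{lem-tauc}
We have $0<\tau_c\le\phi_*$. If $\tau\le\tau_c$, then $S\le(\tau/\tau_c)I$ and, for every cube $Q$, every $m:Q\to[0,1]$ and every $F\in H^1(Q)$,
\begin{equation}\label{cube}
S_Q(m)\le\frac\tau{\tau_c}\int_Qe(m,F).
\end{equation}
\end{lem}

\begin{proof}
Fix $\tau_0$ and let $\tau\le\tau_0$. Cut $\R^d$ into cubes $Q$ of side $\tau_0/t$, and let $3Q$ be the concentric cube of triple side. For a measure $\gamma$ as above, the pairs with $x\in Q$ and $t|x-y|\le\tau$ have mass at most
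\[\min\Big(\int_{3Q}m,\int_{3Q}(1-m)\Big)\le\frac2{|3Q|}\int_{3Q}m\int_{3Q}(1-m).\]
As $G$ is bounded below on bounded sets, summing over $Q$ and using \eqref{Ilocal} gives
\begin{equation}\label{crude}
S\le C(d,t,\tau_0)\,\tau I .
\end{equation}
So $\tau_c>0$. If $S\le I$, then $\min E\ge\tau N$ by \eqref{excess}, and \eqref{upper} forces $\tau\le\phi_*$. By continuity, $S\le I$ holds at $\tau=\tau_c$. For $\tau\le\tau_c$ we have $(\tau-ts)_+\le(\tau/\tau_c)(\tau_c-ts)_+$ for all $s\ge0$, whence $S\le(\tau/\tau_c)I$.

To prove \eqref{cube}, extend $m$ and $F$ by even reflections to a block of $k^d$ copies of $Q$. Set $m=0$ outside the block, and cut off $F$ in the next layer of copies. The resulting function $m_k$ satisfies $S(m_k)\ge k^dS_Q(m)$ and $I(m_k)\le k^d\int_Qe(m,F)+O(k^{d-1})$. Let $k\to\infty$.
\end{proof}

\subsection{The shape of the business area}

Let
\begin{equation}\label{iso}
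P_X:=\min\{\Per(U):\ U\subset X,\ |U|=p|X|\},
\end{equation}
where $\Per$ is the perimeter in $\R^d$. We refer to \cite{AFP} for sets of finite perimeter. If $X$ contains a ball of volume $p|X|$, the solutions of \eqref{iso} are balls.

\begin{thm}\label{th-centre}
Let $X$ be any bounded Lipschitz domain.
\begin{enumerate}
\item If $\tau<\tau_c$, then $\beta_L\ge1-C/L$, and there is $\kappa>0$, independent of $X$, such that
\[\min E=\tau N+\kappa P_XL^{d-1}+o(L^{d-1}).\]
Every sequence $m_L(L\,\cdot)$ with $L\to\infty$ has a subsequence converging in $L^1$ to $\one_U$, where $U$ solves \eqref{iso}.
\item If $\tau>\tau_c$, then $\limsup_{L\to\infty}\beta_L<1$, and no sequence $m_L(L\,\cdot)$ with $L\to\infty$ converges in $L^1$ to an indicator function.
\item Under \eqref{H}, $\tau_c=\phi_*$.
\end{enumerate}
\end{thm}

\begin{proof}
In Steps 1 to 3 we assume $\tau<\tau_c$. The bound on $\beta_L$ follows from \eqref{compare} with $(t',\tau')=(t,\tau_c)$, from $\min E_{t,\tau_c}\ge\tau_cN$ and from \eqref{upper}.

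\smallskip

\textbf{Step 1: surface tension and compactness.} Let $Q_R:=(-R/2,R/2)^d$. Let $\zeta$ be the continuous function equal to $1$ on $(-\infty,-1]$, equal to $0$ on $[1,+\infty)$ and affine in between. Define
\[\kappa:=\inf\ R^{1-d}\Big(\int_{Q_R}e(m,F)-S_{Q_R}(m)\Big),\]
the infimum being over $R\ge2$, $m:Q_R\to[0,1]$ and $F\in H^1(Q_R)$ with $F=\zeta(x_d)$ on $\partial Q_R$. Since $e$ is affine in $m$,
\begin{equation}\label{MM}
e(m,F)\ge\tfrac12|\nabla F|^2+\tfrac12\min(F^2,(1-F)^2).
\end{equation}
The integral of the right-hand side along a vertical line of $Q_R$ is at least $1/4$. So \eqref{cube} gives $\kappa\ge(1-\tau/\tau_c)/4>0$.

Write $F_L:=F_{m_L}$ and define two measures by
\[i_L(B):=L^{1-d}\int_{LB}e(m_L,F_L),\qquad s_L(B):=L^{1-d}\int_{\{x\in LB\}}(\tau-t|x-y|)_+\dd\gamma_L .\]
The total mass of $i_L-s_L$ is $L^{1-d}(\min E-\tau N)$, which is bounded above by \eqref{upper}. By Lemma \ref{lem-tauc}, both measures have bounded mass. Along a subsequence they converge vaguely to measures $i$ and $s$, and no mass of $s_L$ is lost, since it is carried by $X$.

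By \eqref{MM} and the compactness theorem for the Modica--Mortola functional \cite{Modica}, we may assume that $F_L(L\,\cdot)\to\one_U$ in $L^1_{\rm loc}$, where $U$ has locally finite perimeter. Since $\int(F_L-m_L)^2\le CL^{d-1}$, we also have $m_L(L\,\cdot)\to\one_U$. Hence $U\subset X$ and $|U|=p|X|$.

Let $Q$ be an open cube with $i(\partial Q)=0$ and let $Q'\Subset Q$. For large $L$, \eqref{cube} gives $s_L(Q')\le L^{1-d}S_{LQ}(m_L)\le i_L(Q)$. Hence $s(Q)\le i(Q)$, and $i-s$ is a nonnegative measure.

\smallskip

\textbf{Step 2: lower bound.} Let $\vartheta$ be the density of $i-s$ with respect to $\mathcal H^{d-1}$ on the reduced boundary $\partial^*U$. We show that $\vartheta\ge\kappa$ at almost every point of $\partial^*U$. After a rigid motion, we may assume that the point is $0$ and that, with $\chi:=\one_{\{x_d<0\}}$,
\[(i-s)(Q_r)=(\vartheta(0)+o(1))\,r^{d-1},\qquad\int_{Q_r}|\one_U-\chi|=o(r^d)\qquad\text{as }r\to0 .\]
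Put $b:=1+\tau/t$. In the definition of $\kappa$, take the cube $Q_{Lr+2b}$ and the function $m_L$. Take $F=F_L$ on $Q_{Lr}$, and interpolate between $F_L$ and $\zeta(x_d)$ with a cut-off function in the shell $Q_{Lr+2b}\setminus Q_{Lr}$. All the commuters who live in $Q_{Lr}$ work in $Q_{Lr+2b}$. Therefore
\[\kappa r^{d-1}\le(i_L-s_L)(Q_r)+CL^{1-d}\int_{Q_{Lr+2b}\setminus Q_{Lr}}\Theta_L,\]
where
\[\Theta_L:=|\nabla F_L|^2+\zeta'(x_d)^2+|\zeta(x_d)-\chi|+|F_L-\chi|+|m_L-\chi| .\]
Integrate over $r\in(r_0,2r_0)$. A given point belongs to the shell for a set of values of $r$ of measure at most $2b/L$. The integral of the first three terms of $\Theta_L$ over $Q_{3Lr_0}$ is $O(L^{d-1})$. Letting $L\to\infty$, we get
\[\kappa\int_{r_0}^{2r_0}r^{d-1}\dd r\le\int_{r_0}^{2r_0}(i-s)(Q_r)\dd r+C\int_{Q_{3r_0}}|\one_U-\chi| .\]
Letting $r_0\to0$ gives $\vartheta(0)\ge\kappa$. Since $i-s\ge0$, along the subsequence
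\begin{equation}\label{liminf}
\liminf L^{1-d}(\min E-\tau N)\ge(i-s)(\R^d)\ge\kappa\Per(U).
\end{equation}

\textbf{Step 3: upper bound.} Let $\eps>0$. There is a polyhedral set $P\Subset X$ with $|P|=p|X|$ and $\Per(P)\le P_X+\eps$. To obtain it, push a solution of \eqref{iso} slightly into $X$ along a smooth vector field transversal to $\partial X$, approximate by a polyhedral set, and restore the volume by adding or removing a small cube. Fix also a triple $(R,m,F)$ that is $\eps$-optimal in the definition of $\kappa$.

For $L'=L+O(1)$, start from the land use $\one_{L'P}$ and the function $\zeta(\dist(x,L'P)-\dist(x,\R^d\setminus L'P))$. Place disjoint cubes of side $R$ along the faces of $L'P$, each bisected by its face and at a suitable fixed distance from the edges. Their number can be chosen to depend only on $L$, and so that they cover $\partial(L'P)$ up to an area $o(L^{d-1})$. In each cube, insert a rotated copy of $(m,F)$. This changes the business area by $O(L^{d-1})$, so we can choose $L'=L+O(1)$ to make that area exactly $p|X_L|$. For large $L$ the whole construction lies in $X_L$.

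Outside the cubes, $e$ is bounded and vanishes except on a set of volume $o(L^{d-1})$. The savings made in disjoint cubes add up. By \eqref{Ilocal} and \eqref{excess},
\[\limsup L^{1-d}(\min E-\tau N)\le(\kappa+\eps)(P_X+\eps).\]
With \eqref{liminf}, this proves statement 1.

\smallskip

\textbf{Step 4: above the threshold.} Let $\tau>\tau_c$. Some $m^0$ with compact support satisfies $S(m^0)>I(m^0)$. Fix a small ball $B\subset X$ and a small $\eta>0$. Place in $LB$ a number $\lfloor\eta L^d\rfloor$ of translates of $m^0$, whose supports have disjoint $\tau/t$-neighbourhoods contained in $LB$. Put the remaining firms in the intersection of $L(X\setminus B)$ with a half-space. The functional $I$ is subadditive, and this last set contributes $O(L^{d-1})$ to it. Hence, for large $L$,
\begin{equation}\label{gain}
\min E\le\tau N-c_0L^d .
\end{equation}
Since $\min E\ge\tau N\beta_L$, we get $\limsup\beta_L<1$. Moreover $S(m_L)\ge c_0L^d$ by \eqref{excess}, so $L^{-d}I(m_L)$ is bounded below by \eqref{crude}. If $m_L(L\,\cdot)$ converged in $L^1$ to an indicator function, $L^{-d}I(m_L)$ would tend to $0$. This proves statement 2.

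Under \eqref{H}, \eqref{gain} and \eqref{value} imply $\tau>\phi_*$. So $\tau_c\ge\phi_*$, and Lemma \ref{lem-tauc} gives statement 3.
\end{proof}

\section{Some comparative statics}\label{sec-cs}

The first three paragraphs assume \eqref{H} and refer to large cities.

\smallskip

\textbf{Size of the districts.} The half-period $h_*$ decreases with $t$. It does not depend on $\tau$ as long as $\tau>\tau_c$. As $t\to0$, \eqref{phi} gives
\[h_*\sim(2pq\,t)^{-1/2},\qquad\tau_c\sim\Big(\frac t{2pq}\Big)^{1/2}.\]
For $p=1/2$ we have $\phi(h)=\tanh(h/2)/h+th/2$ and $t_c\approx0.1325$.

\smallskip

\textbf{The switch comes early.} For $t<t_c$, the condition $\phi'(h_*)=0$ gives
\[\tau_c-th_*=\frac{\Lambda-h\Lambda'}{2\Lambda^2}(h_*)>0,\]
because $\Lambda(h)/h$ has a negative derivative. In a stripe pattern, the workers of each half-period are employed within it, so no commute costs more than $th_*$. The selected equilibrium therefore switches to teleworking while teleworking is still dearer than every commute in the bands. The gain that pays for it comes from the relocation of firms, which is absent when workplaces are fixed.

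\smallskip

\textbf{Efficiency.} Output net of commuting and teleworking costs is
\[\int mF_m-\cT(m)=p|X_L|-2\big(I(m)+\tfrac12\cT(m)\big).\]
A planner thus minimizes $E$ with $(t,\tau)$ replaced by $(t/2,\tau/2)$. Making the dependence of $\phi_*$ on $t$ explicit, the planner's threshold is
\[2\phi_*(t/2)=\min_{h\ge0}\Big(\frac1{\Lambda(h)}+\frac{th}2\Big)>\phi_*(t).\]
For $\tau$ between these two numbers, almost nobody teleworks in the selected equilibrium, while almost everybody does at the optimum. This conclusion relies on our assumption that teleworking does not reduce spillovers. In the model of \cite{KP}, workers choose too much work from home.

\smallskip

\textbf{The role of assumption \eqref{H}.} Let $d=2$. Cut the plane into squares of side $a$, each with a concentric business square of side $a\sqrt p$. Since $\int G(z)|z_1|\dd z=1$, we have $I(\one_U)\le\Per(U)/4$. The cost per worker of this pattern is thus at most $1/(aq\sqrt p)+\sqrt2\,ta$. For $p<1/128$ and small $t$, the best choice of $a$ gives less than $\phi_*$. So \eqref{value} fails for such $p$ and $t$ when $\tau\ge\phi_*$. For $d\ge2$ and $p\ne1/2$, we do not identify the optimal pattern above $\tau_c$, nor do we prove that the share of teleworkers jumps at $\tau_c$.

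\section*{Appendix}

\subsection*{A. An inequality for concave functions}

\emph{If $\rho$ is positive and concave on $(-1,1)$ and $f(u):=(1-|u|)/\rho(u)$, then
\[\int_{-1}^1f^2\le\frac23\Big(\int_{-1}^1f\Big)^2,\]
with equality only if $\rho$ is constant.}

\smallskip

\textbf{Step 1: reduction to two parameters.} Normalize $\rho(0)=1$. By concavity, $f\le1$ and $f$ is nonincreasing on $[0,1)$. For $x\in[-1,1]$ put $f_x(u):=(1-u)/(1-xu)$ and $a_n:=1/((n+1)(n+2))$. Then
\[A(x):=\int_0^1f_x=\sum_{n\ge0}a_nx^n,\qquad B(x):=\int_0^1f_x^2=2\sum_{n\ge0}a_{n+1}x^n=2\int_0^1uf_x .\]
The function $A$ is increasing and convex, with $A(0)=1/2$ and $A(1)=1$.

Let $k\in[-1,1]$ be a supergradient of $\rho$ at $0$. Then $f(u)\ge f_{-k}(u)$ and $f(-u)\ge f_k(u)$ on $(0,1)$. So there are $x\in[-k,1]$ and $y\in[k,1]$ with $\int_0^1f=A(x)$ and $\int_{-1}^0f=A(y)$. In particular $x+y\ge0$.

The concave function $\rho(u)-(1-xu)$ vanishes at $0$. Hence, on $(0,1)$, $f-f_x$ is first nonpositive and then nonnegative, and its integral is zero. As $f+f_x$ is nonincreasing, we get $\int_0^1f^2\le B(x)$. If $x=0$, then $f+f_0$ is strictly decreasing, and equality forces $f=f_0$. The same argument applies on $(-1,0)$. By symmetry, it now suffices to prove that
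\[K(x,y):=\tfrac23(A(x)+A(y))^2-B(x)-B(y)\]
is positive for $0<x\le1$ and $|y|\le x$. Note that $K(0,0)=0$.

\smallskip

\textbf{Step 2: $K$ is nondecreasing in $y$ on $[-x,x]$.} We have
\[\partial_yK=\tfrac43(A(x)+A(y))A'(y)-B'(y).\]
If $y\le0$, then $A(x)+A(y)\ge A(-y)+A(y)\ge1$. Also
\[A'(y)-B'(y)=\int_0^1\frac{(1-2u)u(1-u)}{(1-yu)^2}\dd u\ge0,\]
because $(1-yu)^{-2}$ is nonincreasing in $u$. So $\partial_yK\ge0$.

If $0\le y<x$, then $\partial_yK\ge(\frac43A^2-B)'(y)$. It is enough to check that $d_n:=\sum_{j=0}^na_ja_{n-j}\ge\frac32a_{n+1}$ for $n\ge1$. For $n\le3$ we have $d_n\ge a_n\ge\frac32a_{n+1}$. For $n=4$ we have $d_4\ge2(a_0+a_1)a_4=\frac2{45}>\frac1{28}=\frac32a_5$. For $n\ge5$ we have $d_n\ge2(a_0+a_1+a_2)a_n=\frac32a_n$.

\smallskip

\textbf{Step 3: the case $y=-x$.} Put $z=x^2$ and
\[b_n:=\tfrac83a_{2n}-4a_{2n+1}=\frac{4(3-2n)}{3(2n+1)(2n+2)(2n+3)} .\]
Then
\[K(x,-x)=\frac23\Big(2\sum_{n\ge1}a_{2n}z^n\Big)^2+\sum_{n\ge1}b_nz^n\ \ge\ \widetilde K(z):=\frac23\Big(\frac z6+\frac{z^2}{15}+\frac{z^3}{28}\Big)^2+\sum_{n\ge1}b_nz^n .\]
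The coefficients of $z,\dots,z^6$ in $\widetilde K$ are
\[\tfrac1{45},\quad\tfrac1{54}-\tfrac2{315},\quad\tfrac2{135}-\tfrac1{126},\quad\tfrac2{675}+\tfrac1{126}-\tfrac2{297},\quad\tfrac1{315}-\tfrac7{1287},\quad\tfrac1{1176}-\tfrac2{455}.\]
The first four are positive. The last two, and all later ones, are negative. Hence $\widetilde K(z)\ge z^4\widetilde K(1)$ on $[0,1]$. Finally, $\sum_{n\ge0}a_{2n}=\log2$ and $\sum_{n\ge0}a_{2n+1}=1-\log2$, so
\[\tfrac32\widetilde K(1)=\Big(\frac{113}{420}\Big)^2+10\log2-7>0.072+6.931-7>0 .\]

\subsection*{B. Rigidity and stability of stripes}

Throughout this appendix, $t<t_c$.

\subsubsection*{Rigidity}

\emph{Let $F\in C^1(\R^d)$ satisfy $F-\Delta F=m$, and suppose that $(m,F,|\nabla F|)\in\cC$ a.e. Then $m$ is a stripe pattern.}

\smallskip

By elliptic regularity, $F\in W^{2,r}_{\rm loc}$ for all finite $r$. Since $F_*$ is strictly decreasing on $[0,h_*]$, we can write $F=F_*(v)$ with $v:\R^d\to[0,h_*]$ continuous. On the open set $O:=\{0<v<h_*\}$, the function $v$ belongs to $C^1\cap W^{2,r}_{\rm loc}$ and $|\nabla v|=1$. The level set $\{v=ph_*\}$ is therefore negligible, and $m=m_*(v)$ a.e.\ in $O$.

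The equations for $F$ and $F_*$ give $F_*'(v)\Delta v=0$ a.e.\ in $O$, so $v$ is harmonic there. Then $|D^2v|^2=\frac12\Delta|\nabla v|^2=0$, and $v$ is affine on each component of $O$. Such a component is open and closed in the slab where this affine function lies in $(0,h_*)$, so it is the whole slab.

The complement of $O$ is negligible. Indeed, almost everywhere on it $\Delta F=0$, hence $F=m\in\{0,1\}$, whereas $0<F_*<1$. The components of $O$ are thus parallel adjacent slabs of width $h_*$. By continuity of $v$ their orientations alternate, and $m$ is a stripe pattern.

\subsubsection*{Proof of \eqref{localstripes}}

Assume \eqref{H} and $\tau>\phi_*$, and use the notation of the proof of Theorem \ref{th-phase}. Since $\min(\tau,1/2)>\phi_*$, \eqref{key} and \eqref{upper} give
\begin{equation}\label{deficit}
|A\setminus\Sigma|+\int_\Sigma\big(|\nabla F|^2-F'^2\big)+\int\Big((\cR_J-\phi_*)\int_J\rho_J\Big)\dd\nu(J)\le CL^{d-1},\tag{B.1}
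\end{equation}
where $\cR_J$ is the cost per worker on $J$. Each term is nonnegative.

We claim that for every $\eps>0$ there is $\eta>0$, independent of $L$, such that every ray with $\cR_J\le\phi_*+\eta$ satisfies
\[\int_J\dist\big((\tilde m,F,|F'|),\cC\big)\rho_J\le\eps\int_J\rho_J .\]
Otherwise, take a sequence of rays that violate this inequality and whose costs tend to $\phi_*$. By \eqref{short}, their lengths eventually lie in $[2t,\tau/t]$. Normalize the weights to have integral $1$. They are then uniformly bounded, because $\rho^{1/(d-1)}$ is concave (or $\rho$ is constant), and a subsequence converges pointwise to a weight of the same kind. The functions $F$ are bounded in $C^{1,1/2}$. Along a further subsequence they converge in $C^1$, and the land uses converge weakly~$*$.

The limit is a ray configuration of cost $\phi_*$. By Proposition \ref{prop-ray}, it is $(m_*,F_*)$ on $(0,h_*)$. As $m_*\in\{0,1\}$, the land uses converge in $L^1$. This is a contradiction, and the claim is proved.

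Put $\delta_L:=\dist((m_L,F,|\nabla F|),\cC)$, which is bounded. The claim and \eqref{deficit} imply $\int_{X_L}\delta_L=o(L^d)$. For fixed $k$, it follows that all points $x\in X_L$ outside a set of volume $o(L^d)$ satisfy
\begin{equation}\label{good}
B(x,k)\subset X_L\quad\text{and}\quad\int_{B(x,k)}\delta_L\le\frac1k .\tag{B.2}
\end{equation}
It remains to show that the integrand in \eqref{localstripes} is uniformly small at such points when $k$ is large.

Take any sequence of cities and points satisfying \eqref{good} with $k\to\infty$, and translate the points to the origin. Along a subsequence, the functions $F$ converge in $C^1_{\rm loc}$ to some $F_\infty$. The pair $(F_\infty,|\nabla F_\infty|)$ lies everywhere in the projection of $\cC$ on the last two coordinates. So the gradient of $F_\infty$ does not vanish on the level set $\{F_\infty=F_*(ph_*)\}$, and this set is negligible. By \eqref{good}, the land uses converge in $L^1_{\rm loc}$ to the indicator function of $\{F_\infty>F_*(ph_*)\}$. The limit satisfies the assumptions of the rigidity statement, so it is a stripe pattern. This proves \eqref{localstripes}.

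\end{document}
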